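# A Data-Rate Theorem for Piecewise Affine Systems with Simple Partitions and Observed Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many bits per step are needed to locally stabilize a discrete-time piecewise affine system when the controller observes the active mode. For each mode sequence, take the reciprocal of the unstable volume growth of the corresponding matrix product, and let $H$ be the exponential decay rate of the sum of these reciprocals. The rate $\max\{0,H\}$ is always necessary. We prove that it is the exact infimum under three assumptions. First, the partition is simple (a single hyperplane, for example), and the switching functions have relative degree one. Second, a controllability condition holds, which for continuous plants reduces to stabilizability. Third, the mode matrices are invertible and satisfy a generic observability condition. Under these assumptions, every larger rate also tolerates disturbances with a known bound, and the mode alone stabilizes the plant if $H<0$. We also find the minimal rate when the bits spent on the mode are counted.

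## I. Introduction

A feedback loop closed over a digital link cannot be stabilized if the link is too slow. For a linear plant, the critical rate is the sum of the logarithms of the moduli of the unstable eigenvalues [1], [2]. For a smooth plant, the same formula applied to the Jacobian gives the critical rate for local stabilization [3]. A PieceWise Affine (PWA) plant whose equilibrium lies on a switching boundary has in general no Jacobian there, so these theorems do not apply.

When switching is an external signal, finite-rate stabilization has been achieved in [4]. Exact rates under arbitrary switching have been expressed through the fastest growth of exterior powers of matrix products [5], [6]. For state-dependent switching, less is known. Hagihara and Nair [7] defined a feedback entropy for piecewise continuous plants. Wakaiki and Yamamoto [8] locally stabilized PWA plants with a finite-level zooming quantizer, given a piecewise quadratic Lyapunov function. In their state quantization scheme, the controller receives the active mode as well. Following an idea in [4], they noted that intersecting the quantization cell with the active region improves the state estimate. This improvement does not enter their stability condition. Two questions remain: what is the smallest rate for a PWA plant, and how much of the required information can the mode supply?

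Our goal is to answer both questions exactly. Let $A_1,\dots,A_s$ be the matrices of the modes that meet at the equilibrium, and let $\psi(A)$ be the product of the singular values of $A$ that exceed one. Define

$$
Z_L:=\sum_{i_1,\dots,i_L}\frac{1}{\psi(A_{i_L}\cdots A_{i_1})},\qquad H:=-\lim_{L\to\infty}\frac1L\log Z_L. \tag{1}
$$

We prove that the infimal rate needed in addition to the mode is

$$R^*=\max\{0,H\}.$$

The lower bound holds for every partition. The matching upper bound requires a simple partition with relative degree one, a controllability condition, and invertible mode matrices with a generic observability property (Assumptions 2.1–2.3). The plant may be discontinuous and underactuated, and the matrices need not commute. The assumptions cover almost every stabilizable continuous plant with two modes.

If, in addition, no $A_i$ shortens any vector, the formula becomes

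$$R^*=\max\Big\{0,\,-\log\sum_{i=1}^s|\det A_i|^{-1}\Big\}.$$

Thus state-dependent switching acts in the opposite way to external switching. The rate is at most that of the *least* unstable mode, and it can vanish although every mode is unstable.

The use of inputs to extract information from a coarse sensor goes back to Delchamps [9]. For linear plants with threshold or binary sensors, sufficient conditions for estimation appear in [10], [11], and those in [10] are sharp for scalar plants. In a PWA plant, the reading of the sensor also selects the dynamics, so an informative reading may activate a strongly unstable mode. Formula (1) resolves this trade-off. It has the form "Lyapunov exponents minus entropy" of Kawan's lower bound for hyperbolic sets of smooth systems [12], which is shown there to be tight in two extreme cases.

Our strategy measures uncertainty by the volume of a neighborhood of the uncertainty set. Liu, Paes Leme, and Schneider [13] introduced this potential for contextual search, where it is bisected by a hyperplane. We divide it among whole mode sequences, in proportion to the terms of $Z_L$. The main obstacle is that a switching boundary may be parallel to the long direction of the uncertainty set. We show by an argument on random matrix products that such cuts can be omitted without loss of rate.

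Section II states the problem and the assumptions, and Section III proves the lower bound. Section IV quantifies the information in the mode. Section V constructs the coder and the controller and gives the data-rate theorem. Section VI contains two examples, one of which shows that the plant in [8] can be locally stabilized with no quantizer. Section VII concludes.

*Notation:* Logarithms are to base 2. We write $|\cdot|$ for the Euclidean norm, $\mathbf B$ for the closed unit ball, $\mathrm{Cl}$ for closure, $\oplus$ for the Minkowski sum, and $t^{(i)}$ for the $i$-th entry of a vector $t$. Let $\mathcal S:=\{1,\dots,s\}$. For a word $w=w_1\cdots w_L\in\mathcal S^L$, set $A_w:=A_{w_L}\cdots A_{w_1}$, and let $w|k$ be its prefix of length $k$. The empty word corresponds to the identity matrix.

If $\alpha_1,\dots,\alpha_n$ are the singular values of $A$, then

$$\psi(A)=\prod_j\max\{1,\alpha_j\}=\max_{0\le j\le n}\|\wedge^jA\|.$$

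Hence $\psi$ is submultiplicative and $Z_{L+L'}\ge Z_LZ_{L'}$. The limit in (1) therefore exists, and $H=\inf_L(-L^{-1}\log Z_L)\ge-\log s$.

## II. Rate-Limited Control of PWA Systems

Consider the plant

$$x_{k+1}=A_ix_k+B_iu_k+d_k\qquad(x_k\in\mathcal X_i), \tag{2}$$

with state $x_k\in\mathbb R^n$, input $u_k\in\mathbb R^m$, and disturbance $d_k$. The regions $\mathcal X_1,\dots,\mathcal X_s$, $s\ge2$, are disjoint convex polyhedral cones whose union is $\mathbb R^n$. Let $\sigma_k$ be the mode at time $k$. A PWA plant takes this form near the origin if, as in [8], the affine terms vanish on the regions adjacent to the origin.

### A. Coders and controllers

At time $k$, the coder selects a symbol $q_k$ from a finite alphabet $\mathcal Q_k$, as a function of $x_0,\dots,x_k$. The controller selects $u_k$ as a function of $q_0,\dots,q_k$ and $\sigma_0,\dots,\sigma_k$. As in [2], the *rate* is

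$$\limsup_{k\to\infty}\frac1k\sum_{j<k}\log\#\mathcal Q_j.$$

A coder-controller is *stabilizing* if there exist $\Gamma>0$ and $\lambda\in(0,1)$ such that $|x_k|+|u_k|\le\Gamma\lambda^k$ whenever $|x_0|\le1$ and $d\equiv0$. Let $R^*$ be the infimum of the rates of stabilizing coder-controllers.

By homogeneity, the radius of the initial ball is immaterial. Taking it small shows that $R^*$ is also the rate for local stabilization of any PWA plant that agrees with (2) near the origin.

### B. Assumptions on the plant

The following assumptions are needed only for the upper bound.

**Assumption 2.1.** *There exist $c_1,\dots,c_s\in\mathbb R^n$ such that*

$$\mathrm{Cl}(\mathcal X_i)=\{x:\ c_i^\top x\ge c_j^\top x\text{ for all }j\}.$$

*With $C:=[c_1-c_s\ \cdots\ c_{s-1}-c_s]^\top$, every $CB_i$ has full row rank.*

The partition is then *simple*: its $s$ regions meet along a subspace of codimension $s-1$. This is the local structure at every boundary point of a Voronoi diagram in general position. The rank condition says that $Cx$ has relative degree one. For two modes separated by $c^\top x=0$, the assumption is just $c^\top B_i\ne0$.

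**Assumption 2.2.** *There exist a subspace $\mathcal V\subset\ker C$, gains $K_i$, and an integer $N\ge1$ with the following properties.*

1. *Every $A_i+B_iK_i$ leaves $\mathcal V$ invariant, and products of these matrices decay on $\mathcal V$ at a uniform exponential rate.*
2. *With $d\equiv0$, every state can be steered into $\mathcal V$ in $N$ steps.*

The choice $\mathcal V=\{0\}$ covers deadbeat controllable plants, and $\mathcal V=\ker C$ covers minimum-phase plants. For continuous plants, Proposition 5.5 derives this assumption from stabilizability.

**Assumption 2.3.** *Every $A_i$ is invertible. For $i\ne j$, the hyperplane $(c_i-c_j)^\perp$ contains no nonzero subspace $V$ whose orbit $\{A_wV:\ w\text{ a word}\}$ is finite.*

A subspace with finite orbit is invariant under a power of $A_1$. The second condition thus holds if $((c_i-c_j)^\top,A_1^p)$ is observable for all $p\ge1$ and $i\neq j$. This excludes only a null set of matrices $A_1$.

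## III. Necessary Data Rate

The lower bound follows from a volume count.

**Theorem 3.1.** *Consider any plant (2) with $d\equiv0$. If a coder-controller keeps all trajectories starting in $\mathbf B$ uniformly bounded, then its rate is at least $\max\{0,H\}$.*

*Proof.* Let $\Gamma\ge1$ bound the trajectories. Fix the first $k$ symbols and the word $w$ of the first $k$ modes. These determine the inputs, so $x_k=A_wx_0+g$ with a fixed vector $g$.

The set $\{x\in\mathbf B:\ |A_wx+g|\le\Gamma\}$ lies in a box whose sides are parallel to the right singular vectors of $A_w$ and have lengths $2\Gamma/\max\{1,\alpha_j\}$. Its volume is at most $(2\Gamma)^n/\psi(A_w)$. Since these sets cover $\mathbf B$,

$$\mathrm{vol}(\mathbf B)\le(2\Gamma)^nZ_k\prod_{j<k}\#\mathcal Q_j. \tag{3}$$

Take logarithms, divide by $k$, and let $k\to\infty$. ∎

**Remark 3.2.** **(a)** The number $H$ does not depend on the coordinates. If no $A_i$ shortens any vector in some inner product norm, then $H=-\log\sum_i|\det A_i|^{-1}$. If all $A_i$ are equal, then $H$ is the classical linear rate minus $\log s$.

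**(b)** For a stationary law $\nu$ on mode sequences, let $h(\nu)$ be its entropy rate. Let $\Lambda(\nu):=\lim L^{-1}\mathbb E_\nu\log\psi(A_{w|L})$ be the mean sum of its positive Lyapunov exponents. Then

$$H=\inf_\nu\big(\Lambda(\nu)-h(\nu)\big).$$

Indeed, Gibbs' inequality gives $\Lambda-h\ge H$. Conversely, concatenate independent words of length $\ell$ with probabilities $1/(Z_\ell\psi(A_w))$, and apply a uniformly random shift. This law satisfies $\Lambda-h\le-\ell^{-1}\log Z_\ell$.

## IV. Information Carried by the Mode

Write $x=\hat x+e$, where $\hat x$ is an estimate held by the controller. The mode maximizes $c_i^\top e+c_i^\top\hat x$. Under Assumption 2.1, the controller can assign the differences of the offsets $c_i^\top\hat x$ one step in advance. This section shows how to choose them.

### A. Volume estimates

For a nonempty compact convex set $E$, define

$$\Phi(E):=\mathrm{vol}(E\oplus\mathbf B).$$

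A bound on $\Phi(E)$ gives a bound on $\operatorname{diam}E$, because $E\oplus\mathbf B$ contains a cylinder of unit radius around a diameter of $E$. Part (b) below is the cone estimate used in [13].

**Lemma 4.1.** *Let $E$ be nonempty, compact, and convex, and set $\gamma:=6^n/\mathrm{vol}(\mathbf B)$.*

**(a)** *We have $\Phi(2E)\le2^n\Phi(E)$, $\Phi(E\oplus\mathbf B)\le2^n\Phi(E)$, and $\Phi(AE)\le\gamma\psi(A)\Phi(E)$.*

**(b)** *Suppose that $E$ contains a segment of length $D>0$ with unit direction $v$, and that $a^\top v\ne0$. Then*

$$\mathrm{vol}\{x\in E\oplus\mathbf B:\ \tau\le a^\top x\le\tau+h\}\le\frac{nh}{D|a^\top v|}\,\Phi(E).$$

**(c)** *For every integer $M\ge1$, the set $E$ is a union of at most $M$ compact convex sets, each with*

$$\Phi\le\max\{2\Phi(E)/M,\ \Phi(2nM\mathbf B)\}.$$

*Proof.* (a) After a translation, $0\in E$. Both $2E\oplus\mathbf B$ and $E\oplus2\mathbf B$ then lie in $2(E\oplus\mathbf B)$, which gives the first two bounds.

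For the third, take a maximal subset of $E$ with mutual distances at least 2. It has at most $\Phi(E)/\mathrm{vol}(\mathbf B)$ points, and the balls of radius 2 around them cover $E$. The set $2A\mathbf B\oplus\mathbf B$ lies in a box with sides $2(2\alpha_j+1)$, whose volume is at most $6^n\psi(A)$.

(b) We may assume that $|a|=1$. The width of $E\oplus\mathbf B$ along $a$ is at least $D|a^\top v|$. Join a section orthogonal to $a$ to a maximizer and a minimizer of $a^\top x$. The two resulting cones lie in $E\oplus\mathbf B$ and have disjoint interiors. Hence the section has $(n-1)$-volume at most $n\Phi(E)/(D|a^\top v|)$. Now integrate over the sections.

(c) If $\operatorname{diam}E<2nM$, take $E$ itself. Otherwise, cut $E\oplus\mathbf B$ into $M$ slices of equal volume, orthogonally to a diameter of $E$, and intersect the slices with $E$. The unit neighborhood of each piece lies in its slice together with two slabs of $E\oplus\mathbf B$ of thickness one. By (b), its volume is at most $2\Phi(E)/M$. ∎

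The next fact is due to Aurenhammer, Hoffmann, and Aronov [14]. We include its short proof.

**Lemma 4.2.** *Let $G$ be a compact convex set of positive volume. Let $a_i$, $i\in I$, be finitely many distinct vectors, and let $p_i>0$ sum to one. Then there exist offsets $t^{(i)}$ such that, for each $i$, the set of $x\in G$ at which $i$ maximizes $a_i^\top x+t^{(i)}$ has volume $p_i\,\mathrm{vol}(G)$.*

*Proof.* Consider the function

$$t\mapsto\frac1{\mathrm{vol}(G)}\int_G\max_i\big(a_i^\top x+t^{(i)}\big)\,dx-\sum_ip_it^{(i)}.$$

It is unchanged when the same number is added to all offsets. Up to an additive constant, it is bounded below by $(\min_ip_i)(\max_it^{(i)}-\min_it^{(i)})$. Thus it attains its minimum. Ties have measure zero, so the function is differentiable, and the vanishing of its gradient is the assertion. ∎

### B. Selection of mode sequences

Fix $v\ne0$. We call a word $z$ *blind for $v$* if $(c_i-c_j)^\top A_zv=0$ for some $i\ne j$. A set $\mathcal W\subset\mathcal S^L$ *branches at $z$* if $z$ is the longest common prefix of two distinct words of $\mathcal W$. Define

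$$Z(\mathcal W):=\sum_{w\in\mathcal W}\frac1{\psi(A_w)}.$$

The following lemma shows that branching at blind words can be avoided at no exponential cost.

**Lemma 4.3.** *Let Assumptions 2.1 and 2.3 hold, and let $\varepsilon>0$. There exist arbitrarily large $L$ with the following property. For every $v\ne0$, some $\mathcal W\subset\mathcal S^L$ branches at no word blind for $v$ and satisfies*

$$Z(\mathcal W)\ge2^{-(H+\varepsilon)L}. \tag{4}$$

*Proof.* Choose $\ell$ with $Z_\ell\ge2^{-(H+\varepsilon/2)\ell}$, and let $L=J\ell$. Form a random word $w$ from $J$ independent blocks, each equal to $z\in\mathcal S^\ell$ with probability $1/(Z_\ell\psi(A_z))$. Submultiplicativity gives

$$1/\psi(A_w)\ge Z_\ell^J\,\mathbb P(w). \tag{5}$$

Let $\chi_v(w)$ be the number of $k\in\{0,\dots,L-1\}$ for which $w|k$ is blind for $v$. A prefix with length in $[j\ell,(j+1)\ell)$ can be blind only if $A_{w|j\ell}v$ lies in one of the finitely many hyperplanes

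$$A_z^{-1}(c_i-c_{i'})^\perp\qquad(i\ne i',\ z\text{ shorter than }\ell).$$

Suppose that one of these contained a nonzero subspace $V$ with finite orbit under products of blocks. Every word consists of blocks followed by fewer than $\ell$ letters, so $V$ would have a finite orbit under all words. The same would hold for $A_zV\subset(c_i-c_{i'})^\perp$, contrary to Assumption 2.3. Proposition A in the Appendix therefore applies to each hyperplane and yields

$$\sup_{v\ne0}\ \mathbb E\chi_v/L\to0\qquad(J\to\infty). \tag{6}$$

Now fix $v$. Assign to each blind word shorter than $L$ a letter of $\mathcal S$, uniformly and independently. Let $\mathcal W$ consist of the words of length $L$ in which every blind proper prefix is followed by its assigned letter. This set does not branch at a blind word, and it contains a given $w$ with probability $s^{-\chi_v(w)}$. By (5) and Jensen's inequality, the mean of $Z(\mathcal W)$ over the assignments is

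$$\sum_w\frac{s^{-\chi_v(w)}}{\psi(A_w)}\ \ge\ Z_\ell^J\,\mathbb E\,s^{-\chi_v}\ \ge\ Z_\ell^J\,s^{-\mathbb E\chi_v}.$$

By (6), the right side is at least $2^{-(H+\varepsilon)L}$ for all large $J$, uniformly in $v$. Hence some assignment satisfies (4). ∎

### C. Choice of the offsets

We can now show that $L$ modes and at most $RL$ bits reduce the bound on $\Phi$ by any prescribed factor, in the worst case.

**Theorem 4.4.** *Let Assumptions 2.1 and 2.3 hold. Let $R\ge0$, $R>H$, and $\kappa\ge1$. There exist arbitrarily large $L$, with constants $\phi\ge\kappa\Phi(\mathbf B)$, $\eta\in(0,1]$, and $\bar t>0$, for which the following holds. To every compact convex $E\ni0$ with $\Phi(E)\le\phi$, one can assign*

- *a vector $t_z\in\mathbb R^s$ with $|t_z|\le\bar t$ for each word $z$ shorter than $L$, and*
- *a list of at most $2^{RL}$ compact convex sets with $\Phi\le\phi/\kappa$ for each $w\in\mathcal S^L$,*

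*such that if $e_1\in E$ and*

$$w_k\in\arg\max_i\big(c_i^\top e_k+t^{(i)}_{w|k-1}\big),\qquad|e_{k+1}-A_{w_k}e_k|\le\eta\qquad(1\le k\le L), \tag{7}$$

*then $e_{L+1}$ belongs to a set on the list of $w$.*

*Proof.* Apply Lemma 4.3 with $\varepsilon:=(R-H)/2$, and set $M:=\lfloor2^{RL}\rfloor$. Take $L$ so large that every $\mathcal W$ satisfying (4) has

$$MZ(\mathcal W)\ge2^{\varepsilon L-1}\ge2^{n+2}\gamma\kappa. \tag{8}$$

There are finitely many such $\mathcal W$, and the unit sphere is compact. Hence there is $\theta>0$ such that, for every unit vector $v$, one of them satisfies

$$|(c_i-c_j)^\top A_zv|\ge\theta\qquad(i\ne j)\quad\text{wherever }\mathcal W\text{ branches at }z. \tag{9}$$

Since the $A_i$ are invertible, we can fix $\eta$ so small that (7) implies

$$e_k=A_{w|k-1}\tilde e_k\quad\text{with}\quad|\tilde e_k-e_1|\le1\qquad(1\le k\le L+1). \tag{10}$$

Let $D:=\operatorname{diam}E$ and $G:=E\oplus\mathbf B$. We compare $D$ with a constant $D_0>0$, which is chosen below independently of $\phi$.

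*Case $D\ge D_0$.* Let $v$ be the direction of a diameter, and choose $\mathcal W$ satisfying (4) and (9). For $w\in\mathcal W$, set

$$p_w:=\frac1{Z(\mathcal W)\psi(A_w)}.$$

For a prefix $z$ of a word in $\mathcal W$, let $p_z$ be the sum of $p_w$ over its extensions in $\mathcal W$. Let $I_z$ be the set of letters that follow $z$ in these extensions.

We construct compact convex sets $G_z$ of volume $p_z\Phi(E)$, starting from $G$ at the empty word. Given $G_z$, apply Lemma 4.2 to the vectors $A_z^\top c_i$, $i\in I_z$, and the proportions $p_{zi}/p_z$. These vectors are distinct by (9). This defines the offsets $t_z^{(i)}$ and the cells $G_{zi}$ for $i\in I_z$.

Normalize one of these offsets to zero, and let $b_z:=\max_{x\in G,\,i\in\mathcal S}|c_i^\top A_zx|$. Since all the cells are nonempty, $|t_z^{(i)}|\le2b_z$. For $i\notin I_z$, put $t_z^{(i)}:=-2b_z-1$, so that $i$ is nowhere a maximizer on $G$. Put $t_z:=0$ for all remaining words. Because $0\in E$ and $\Phi(E)\le\phi$, the offsets have a bound $\bar t$ independent of $E$.

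Suppose that (7) holds. Each $\tilde e_k$ lies in $G$, so induction on $k$ shows that $w\in\mathcal W$. The cell $G_w$ is cut out of $G$ by at most $Ls$ inequalities $a^\top x\ge\tau$, where

$$a=A_z^\top(c_i-c_j),\qquad\tau=t_z^{(j)}-t_z^{(i)},$$

$zi$ is a prefix of $w$, and $j\in I_z\setminus\{i\}$. By (7), each inequality holds at one of the points $\tilde e_k$. Thus (10) shows that $e_1$ belongs to

$$E_w:=\{x\in E:\ a^\top x\ge\tau-|a|\text{ for all these }(a,\tau)\}.$$

A point of $E_w\oplus\mathbf B$ lies either in $G_w$ or in one of the slabs $\{x\in G:\ \tau-2|a|\le a^\top x\le\tau\}$. By (9) and Lemma 4.1(b), each slab has volume at most $2n|a|\Phi(E)/(D\theta)$. Only finitely many vectors $a$ and numbers $p_w$ can occur. We can therefore fix $D_0$ so that the slabs have total volume at most $p_w\Phi(E)$. Then

$$\Phi(E_w)\le2p_w\Phi(E).$$

By (10), $e_{L+1}\in E_w':=A_w(E_w\oplus\mathbf B)$. Lemma 4.1(a) and (8) give

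$$\Phi(E'_w)\le2^{n+1}\gamma\,\psi(A_w)p_w\,\Phi(E)=\frac{2^{n+1}\gamma\,\Phi(E)}{Z(\mathcal W)}\le\frac{M\phi}{2\kappa}.$$

The list of $w$ is obtained by splitting $E_w'$ as in Lemma 4.1(c). Its members have $\Phi\le\phi/\kappa$, provided that $\phi\ge\kappa\Phi(2nM\mathbf B)$. Words that cannot occur receive the empty list.

*Case $D<D_0$.* Set all offsets to zero, and let the list of $w$ consist of $A_w(D_0+1)\mathbf B$ alone. This set contains $e_{L+1}$ by (10).

Finally, choose $\phi$ so that $\phi/\kappa$ exceeds $\Phi(2nM\mathbf B)$ and $\Phi(A_w(D_0+1)\mathbf B)$ for every $w\in\mathcal S^L$. ∎

## V. Stabilization at the Minimal Data Rate

### A. Encoding and control strategy

While the inputs are used to set offsets, the estimate may drift far from the origin. We need to bring it back in a fixed number of steps, even if the plant is discontinuous. For this purpose, consider the plant with arbitrary resolution of ties:

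$$y_{k+1}=A_{\sigma_k}y_k+B_{\sigma_k}\tilde u_k+d_k,\qquad\sigma_k\in\arg\max_ic_i^\top y_k. \tag{11}$$

**Lemma 5.1.** *Under Assumptions 2.1 and 2.2, there exists $\beta_0>0$ with the following property. For all $\hat y\in\mathbb R^n$, $\rho>0$, and $i\in\mathcal S$, there are inputs $\tilde u_0,\dots,\tilde u_{N-1}$ and a point $\xi\in\mathcal V$, each of norm at most $\beta_0(|\hat y|+\rho)$, such that*

$$|y_N-\xi|\le\beta_0\rho$$

*for every solution of (11) with $\sigma_0=i$, $|y_0-\hat y|\le\rho$, and $|d_k|\le\rho$.*

*Proof.* We may assume that such a solution exists. Then there is $\xi_0\in\mathcal X_i$ with $|\xi_0-\hat y|\le2\rho$. Assumption 2.2 provides a trajectory $\xi_0,\dots,\xi_N$ with $\xi_N\in\mathcal V$. Let $\bar u_k$ be its inputs and $i_0=i,\dots,i_{N-1}$ its modes.

With this mode sequence fixed, the conditions $\xi_k\in\mathrm{Cl}(\mathcal X_{i_k})$ and $\xi_N\in\mathcal V$ are homogeneous linear inequalities in $\xi_0$ and the inputs. By Hoffman's bound [15], a feasible system $Pu\le h$ has a solution of norm at most $\Gamma_P|h|$, where $\Gamma_P$ depends only on $P$. There are finitely many mode sequences. We may therefore retain these conditions and assume that all $\bar u_k$ and $\xi_k$ are bounded by a fixed multiple of $|\xi_0|$.

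By Assumption 2.1, there are vectors $g_{ij}$ with $(c_j-c_l)^\top B_ig_{ij}\ge1$ for all $l\ne j$. Set $\rho_0:=3\rho$, and suppose inductively that $\sigma_k=i_k$ and $|y_k-\xi_k|\le\rho_k$. With $i_N$ arbitrary, apply

$$\tilde u_k:=\bar u_k+h_kg_{i_ki_{k+1}},\qquad h_k:=2\max_{j,l}|c_j-c_l|\,\big(\|A_{i_k}\|\rho_k+\rho\big).$$

If $k+1<N$, then $(c_{i_{k+1}}-c_l)^\top y_{k+1}\ge h_k/2>0$ for $l\ne i_{k+1}$, so $\sigma_{k+1}=i_{k+1}$. In every case,

$$|y_{k+1}-\xi_{k+1}|\le\rho_{k+1}:=\|A_{i_k}\|\rho_k+\rho+h_k|B_{i_k}g_{i_ki_{k+1}}|.$$

All $\rho_k$ and $h_k$ are bounded by a fixed multiple of $\rho$. The assertion follows with $\xi:=\xi_N$. ∎

We combine this lemma and Theorem 4.4 with a zoom parameter $\mu$ of the kind used in [16], [8].

**Theorem 5.2.** *Let Assumptions 2.1–2.3 hold. Then*

$$R^*=\max\{0,H\}.$$

*More precisely, let $R\ge0$ and $R>H$. There exist $\Gamma>0$ and $\lambda\in(0,1)$ such that, for any given $r>0$ and $\Delta\ge0$, a coder-controller of rate at most $R$ achieves*

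$$|x_k|+|u_k|\le\Gamma(\lambda^kr+\Delta)\qquad(k\ge0) \tag{12}$$

*whenever $|x_0|\le r$ and $\sup_k|d_k|\le\Delta$. If $H<0$, this is possible without sending any symbol.*

*Proof.* By Theorem 3.1, only the construction remains. Set $\kappa_0:=2^n\gamma\max_i\psi(A_i)$. Lemma 4.1(a) gives

$$\Phi(A_iE\oplus\mathbf B)\le\kappa_0\Phi(E). \tag{13}$$

Apply Theorem 4.4 with $\kappa:=2^n\kappa_0^{N+1}$. Let $\delta\ge1$ bound the diameter of every compact convex set with $\Phi\le\phi$, and put $\beta:=2(\beta_0+1)\delta$.

The controller stores $\omega_k\in\mathcal V$ and $\hat y_k\in\mathbb R^n$, whose sum is its estimate of $x_k$. In mode $i$, it uses

$$u_k=K_i\omega_k+\tilde u_k,\qquad\omega_{k+1}=(A_i+B_iK_i)\omega_k,\qquad\hat y_{k+1}=A_i\hat y_k+B_i\tilde u_k,$$

with the resets described below. The coder can reproduce these variables. Since $\mathcal V\subset\ker C$, the vector $y_k:=x_k-\omega_k$ satisfies (11). The error $e_k:=y_k-\hat y_k$ satisfies $e_{k+1}=A_{\sigma_k}e_k+d_k$.

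The strategy runs in cycles of length $T:=L+N+1$. We show that at the start of each cycle, the controller knows a number $\mu>0$ and a compact convex set $E\ni0$ with

$$e\in\mu E,\qquad\Phi(E)\le\phi/\kappa_0,\qquad|\hat y|\le\beta\mu,\qquad\Delta\le\eta\mu. \tag{14}$$

Initially, this holds with $\omega=\hat y=0$, $E=\mathbf B$, and $\mu=\max\{r,\Delta/\eta\}$. We count time from the start of the current cycle.

*Step 1 (search).* We have $e_1/\mu\in A_{\sigma_0}E\oplus\mathbf B$, and this set has $\Phi\le\phi$ by (13). Take its offsets and lists from Theorem 4.4. For $0\le k<L$, let $\tilde u_k$ be the least-norm solution of

$$(c_i-c_s)^\top\hat y_{k+1}=\mu\big(t_z^{(i)}-t_z^{(s)}\big)\quad(i<s),\qquad z=\sigma_1\cdots\sigma_k.$$

A solution exists by Assumption 2.1. Put $\tilde u_L:=0$. Then the vectors $e_k/\mu$ and the word $w=\sigma_1\cdots\sigma_L$ satisfy (7).

*Step 2 (transmission).* At time $L+1$, the coder sends the index of a set $E'$ on the list of $w$ that contains $e_{L+1}/\mu$. The controller picks a point $p\in E'$, adds $\mu p$ to $\hat y$, and sets $E:=E'-p$. Now $e\in\mu E$, $0\in E$, and $\Phi(E)\le\phi/\kappa$.

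*Step 3 (return).* The controller applies the $N$ inputs of Lemma 5.1 for the current $\hat y$ and mode, with $\rho=\delta\mu$. At each step, it replaces $E$ by $A_{\sigma_k}E\oplus\mathbf B$. At time $T$, we have $e_T\in\mu E$ and $\Phi(E)\le\phi/(2^n\kappa_0)$. Moreover,

$$|\hat y_T-\xi|\le|y_T-\xi|+|e_T|\le\beta\mu/2.$$

*Step 4 (zoom).* The controller adds $\xi$ to $\omega$ and subtracts it from $\hat y$, which leaves $e$ unchanged. It replaces $\mu$ by $\mu':=\max\{\mu/2,\Delta/\eta\}$ and $E$ by $(\mu/\mu')E\subset2E$. This restores (14).

In the $j$-th cycle, $j\ge0$, we have $\mu\le2^{-j}r+\Delta/\eta$. Throughout this cycle, $y_k$, $\tilde u_k$, and $\xi$ are bounded by a fixed multiple of $\mu$. The vector $\omega_k$ is the state of a uniformly exponentially stable system driven by the increments $\xi$. Hence (12) holds.

Each cycle uses one symbol from an alphabet of size $\lfloor2^{RL}\rfloor$, so the rate is at most $R$. If $H<0$, we can take $R=0$, and the alphabet is a singleton. ∎

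**Remark 5.3.** Since $H=\inf_L(-L^{-1}\log Z_L)$, the condition $R>H$ is equivalent to the Kraft-type inequality

$$2^{RL}\sum_{w\in\mathcal S^L}\frac1{\psi(A_w)}>1\quad\text{for some }L.$$

Every such rate thus has a finite certificate. The certificate involves neither a Lyapunov function nor the matrices $B_i$ and $C$.

### B. Cost of transmitting the mode

In [8], the mode is sent along with the quantized state. We now count these bits too. Let $R^*_{\rm tot}$ be the infimal rate of the stabilizing coder-controllers for which $q_0,\dots,q_k$ determine $\sigma_k$ for every $k$. Define

$$H_0:=\lim_{L\to\infty}\frac1L\min_{w\in\mathcal S^L}\log\psi(A_w).$$

This is the logarithm of the lower joint spectral radius of the $A_i$ acting on the exterior algebra of $\mathbb R^n$.

**Theorem 5.4.** *Under Assumptions 2.1–2.3, $R^*_{\rm tot}=H_0$. In particular, $0\le R^*_{\rm tot}-R^*\le\log s$.*

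*Proof.* Each symbol sequence now occurs with only one mode sequence. Thus (3) holds with $\max_w1/\psi(A_w)$ in place of $Z_k$, and $R^*_{\rm tot}\ge H_0$.

Conversely, let $R>H_0$. For all large $L$, there is a word $w$ with $\lfloor2^{RL}\rfloor/\psi(A_w)\ge2^{n+2}\gamma\kappa$. Use $\mathcal W=\{w\}$ in the proof of Theorem 4.4. There is no branching and there are no slabs, so the first case applies to every $E$, regardless of its diameter. In Step 1, the modes $\sigma_1\cdots\sigma_L$ then always form the word $w$. The coder sends the other $N+1$ modes of each cycle explicitly. The rate is at most $R+(N+1)(\log s)/T$, which tends to $R$ as $L\to\infty$.

The last assertion follows from $H_0\ge0$ and $H\le H_0\le H+\log s$. ∎

### C. Scope of the assumptions

For continuous plants, Assumption 2.2 is no restriction. The proof uses a reduction to the zero dynamics, in the spirit of the continuous-time analysis in [17].

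**Proposition 5.5.** *Let Assumption 2.1 hold, let $d\equiv0$, and let the right side of (2) be continuous in $(x,u)$. If every initial state admits inputs for which $x_k\to0$ exponentially, then Assumption 2.2 holds.*

*Proof.* The subspace $\mathcal N:=\ker C$ lies in the closure of every region. By continuity, all $B_i$ equal one matrix $B$, and all $A_i$ agree on $\mathcal N$. Let $K:=-(CB)^\dagger CA_1$, where $(CB)^\dagger$ is a right inverse. Then $F:=(A_1+BK)|_{\mathcal N}$ maps $\mathcal N$ into itself. Let $\mathcal V$ be its spectral subspace for the eigenvalues of modulus less than one, and put $K_i:=K$. This gives the first part of Assumption 2.2.

Every $x$ can be steered in one step to a point of $\mathcal N$ of norm $O(|x|)$. It remains to steer $\mathcal N$ into $\mathcal V$ in a fixed number of steps. We use the following superposition property: if $(x_k,u_k)$ is a trajectory and $\zeta\in\mathcal N$, then so is $(x_k+F^k\zeta,\ u_k+KF^k\zeta)$.

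Let $\bar F$ be the map induced by $F$ on $Y:=\mathcal N/\mathcal V$, where we may assume $Y\ne\{0\}$. It is invertible, and $\|\bar F^{-j}\|$ grows at most polynomially. Let $\mathcal C_j\subset Y$ consist of the classes whose points can be steered into $\mathcal V$ in $j$ steps. These sets increase with $j$. Each is a finite union of convex cones, one for each mode sequence. Superposition gives

$$\mathcal C_j\oplus\bar F^{-j}\mathcal C_l\subset\mathcal C_{j+l}. \tag{15}$$

By hypothesis, each $\zeta\in\mathcal N$ can be steered in $j$ steps to an exponentially small $\zeta_j\in\mathcal N$. Superposition gives $[\zeta]-\bar F^{-j}[\zeta_j]\in\mathcal C_j$, and these classes tend to $[\zeta]$. Hence $\bigcup_j\mathcal C_j$ is dense in $Y$.

Choose $j$ and a convex cone $P\subset\mathcal C_j$ of the largest possible dimension. If $P$ did not span $Y$, density would give a ray in some $\bar F^{-j}\mathcal C_l$ outside its span. By (15), adding this ray would increase the dimension. Therefore $P$ has nonempty interior.

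The open sets $\operatorname{int}P\oplus\bar F^{-j}\mathcal C_l$ increase with $l$ and, by density, cover $Y$. One of them contains the unit sphere. For this $l$, (15) shows that $\mathcal C_{j+l}=Y$. ∎

Every continuous plant (2) with two half-space modes can be written as

$$x_{k+1}=Ax_k+b\,|c^\top x_k|+Bu_k+d_k. \tag{16}$$

Assumptions 2.1 and 2.3 fail only on a null set of its parameters, so we obtain the following result.

**Corollary 5.6.** *For almost every $(A,b,c,B)$, either the plant (16) cannot be exponentially stabilized even with exact state information, or $R^*=\max\{0,H\}$ and $R^*_{\rm tot}=H_0$.*

**Remark 5.7.** The formula can fail when an assumption is dropped. In (a)–(c), all $A_i$ equal $\mathrm{diag}(4,1/2)$, so $H=2-\log s$. Restrict $x_0$ to a horizontal segment. If each symbol sequence of length $k$ is compatible with $O(Q^k)$ mode sequences, then counting lengths as in (3) gives $R^*\ge2-\log Q$.

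**(a)** *Observability.* Take $B_i=I$ and the boundary $x^{(2)}=0$. Then $Q=1$, and $R^*\ge2>H$.

**(b)** *Simple partition.* Take $B_i=I$ and the four cones bounded by $x^{(2)}=\pm x^{(1)}$. A horizontal line meets at most three of them, so $R^*\ge2-\log3>0=H$.

**(c)** *Relative degree.* Take $B_i=(1,-1)^\top$ and the boundary $x^{(1)}+x^{(2)}=0$. Given the symbols and the earlier modes, $\sigma_k$ and $\sigma_{k+1}$ each change at most once along the segment. The pair takes at most three values, so $R^*\ge2-\frac12\log3>1=H$.

**(d)** *Controllability.* For discontinuous plants, stabilizability cannot replace Assumption 2.2. Take the boundary $x^{(1)}=0$ and

$$A_1=\begin{bmatrix}64&1\\0&1/2\end{bmatrix},\qquad A_2=\begin{bmatrix}1&1\\0&2\end{bmatrix},\qquad B_i=\begin{bmatrix}1\\0\end{bmatrix}.$$

Assumptions 2.1 and 2.3 hold, and exact feedback stabilizes the plant by staying in mode 1. The powers of $A_2$ give $H\le1$. However, on a horizontal segment with $x_0^{(2)}\ne0$, boundedness of $x^{(2)}$ forces mode 1 in at least $k/2-O(1)$ of the first $k$ steps. Horizontal lengths then grow at least like $8^k$, and there are at most $2^k$ mode sequences. Hence $R^*\ge2$.

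## VI. Numerical Examples

### A. A plant with two expanding modes

Take the boundary $x^{(1)}=0$ and

$$A_1=\begin{bmatrix}0&-2\\2&0\end{bmatrix},\qquad A_2=\begin{bmatrix}1&-3\\3&0\end{bmatrix},\qquad B_1=B_2=\begin{bmatrix}1\\0\end{bmatrix}.$$

Assumption 2.1 holds, and two inputs steer any state to zero. The eigenvalues of $A_2$ have arguments $\pm\vartheta$ with $2\cos\vartheta=1/3$. This is not an algebraic integer, so $\vartheta/\pi$ is irrational and Assumption 2.3 holds. Both matrices are expanding. Therefore

$$R^*=-\log\Big(\frac14+\frac19\Big)\approx1.47,\qquad R^*_{\rm tot}=2.$$

As separate linear plants, the two modes require $2$ and $\log9\approx3.17$ bits per step.

### B. The plant of Wakaiki and Yamamoto

Near the origin, the example in [8] has four cones, bounded by $x^{(2)}=\pm x^{(1)}$. In the numbering of [8], the upper and lower cones use $(A_2,B_2)$, and the left and right cones use $(A_6,B_6)$, where

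$$A_2=\begin{bmatrix}2&0\\-1&1\end{bmatrix},\quad B_2=\begin{bmatrix}-1\\0.5\end{bmatrix},\quad A_6=\begin{bmatrix}0.5&-0.1\\1&2\end{bmatrix},\quad B_6=\begin{bmatrix}0\\1\end{bmatrix}.$$

Both matrices are unstable. The partition is not simple, but we can carry out the search along one boundary ray.

**Proposition 6.1.** *With $d\equiv0$, this plant is locally exponentially stabilized by a controller that observes only the mode.*

*Proof.* Let $g:=(1,1)^\top$. On the half-plane $g^\top x>0$, the plant agrees with the bimodal plant with modes 2 and 6 and boundary $\mathbb Rg$. That plant satisfies Assumption 2.1. It satisfies Assumption 2.3 because $A_2^kg=(2^k,2-2^k)^\top$. It satisfies Assumption 2.2 with $\mathcal V=\mathbb Rg$ because

$$A_2g+\tfrac43B_2=\tfrac23g,\qquad A_6g-2.6B_6=0.4g. \tag{17}$$

Moreover, $\psi(A_2A_6)=\psi(A_6A_2)=2.2$, $\psi(A_2^2)<5.1$, and $\psi(A_6^2)<4.7$. Hence it has $Z_2>1.3$ and $H<0$.

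Next consider the four-cone plant, with estimate $\hat x$ and error $e$. We claim that for some constant $\beta_1$, two inputs of size $O(\tau)$ move $\hat x$ to $\tau g$ whenever $|\hat x|+|e|\le\tau/\beta_1$.

- From the upper or lower cone, choose the first input so that the new estimate satisfies $(0.5,-0.1)\hat x=\tau$. The state is then within $O(\tau/\beta_1)$ of $(\tau/0.55)(1,-0.5)^\top$, and hence in the right cone if $\beta_1$ is large. The next estimate has first entry $\tau$, and the second input sets its other entry.
- From the left or right cone, choose the first input so that the new estimate has second entry $3\tau/2$. For large $\beta_1$, the state is then in the upper cone. Since $(0.5,1)A_2=(0,1)$ and $(0.5,1)B_2=0$, the second input can place the estimate at $\tau g$.

Run the strategy of Theorem 5.2 for the bimodal plant, with $R=0$ and $N=2$. Replace the inputs of Step 3 by this maneuver, so that each cycle starts with $\omega=\tau_0\mu g$ and $\hat y=0$. Choose $L$ with $3(2/3)^{L+1}\le1/(2\beta_1)$.

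As long as only modes 2 and 6 have occurred, Steps 1 and 2 give $|\hat y_k|+|e_k|\le\Gamma_L\mu$, where $\Gamma_L$ is independent of $\tau_0$. Take $\tau_0\ge\beta_1$ with $0.4^{L+1}\tau_0\ge\Gamma_L$. By (17) and induction, $g^\top x_k>0$ for $0\le k\le L+1$, so no other mode occurs. At time $L+1$,

$$|\omega+\hat y|+|e|\le3(2/3)^{L+1}\tau_0\mu\le\tau_0\mu/(2\beta_1).$$

The maneuver with $\tau=\tau_0\mu/2$ therefore starts the next cycle with $\mu$ halved. The first cycle is reached from $|x_0|\le\mu$ by the maneuver with $\hat x=0$ and $\tau=\tau_0\mu$. By (13), condition (14) holds at that time. All states and inputs are $O(\mu)$, so they converge exponentially, and the state stays in the conic part of the partition if the initial $\mu$ is small. ∎

The region of attraction obtained here is small. Unlike the design in [8], this controller does not enforce constraints on the whole state space.

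## VII. Conclusion

We have determined the minimal data rate for local stabilization of PWA systems with observed modes, for simple partitions with relative degree one, under controllability and generic observability conditions. The rate depends only on the mode matrices, through the sum (1), and the mode saves exactly $H_0-\max\{0,H\}$ bits per step. For other partitions and higher relative degree, the lower bound remains valid but can be strict, and we have not determined the exact rate. We have also not settled the borderline rate $R=H$, nor optimized the cycle length and the transient bound, which may be large.

## Appendix

The following proposition is a variant of Furstenberg's argument on stationary measures of subspaces [18].

**Proposition A.** *Let $P_1,P_2,\dots$ be independent and identically distributed invertible matrices with finite support $\mathcal P$. Let $U$ be a subspace that contains no nonzero subspace with finite orbit under products of matrices in $\mathcal P$. Then*

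$$\lim_{J\to\infty}\ \sup_{v\ne0}\ \frac1J\sum_{j=0}^{J-1}\mathbb P(P_j\cdots P_1v\in U)=0.$$

*Proof.* We identify subspaces with closed subsets of the compact projective space. Suppose that the assertion fails. Then there are arbitrarily large $J$ and vectors $v_J$ for which the average of the laws of the lines through $P_j\cdots P_1v_J$, $j<J$, gives $U$ a mass bounded away from zero. A weak limit point $\nu$ of these averages satisfies $\nu(U)>0$, because $U$ is closed. It is also stationary:

$$\nu(\cdot)=\mathbb E\,\nu(P_1^{-1}\,\cdot).$$

Let $\mathcal F$ be the family of subspaces of positive mass all of whose proper subspaces have mass zero. A subspace of $U$ of least dimension among those of positive mass belongs to $\mathcal F$; call it $V_0$. Distinct members of $\mathcal F$ intersect in null sets, so their masses sum to at most one. Put $f(V):=\nu(V)$ for $V\in\mathcal F$, and $f(V):=0$ otherwise.

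Let $V\in\mathcal F$ and $P\in\mathcal P$. By stationarity, all proper subspaces of $P^{-1}V$ have mass zero. Hence $\nu(P^{-1}V)=f(P^{-1}V)$, and $f(V)=\mathbb Ef(P_1^{-1}V)$. Since $V\mapsto P^{-1}V$ is injective,

$$\sum_{V\in\mathcal F}\mathbb E\big(f(P_1^{-1}V)-f(V)\big)^2=\mathbb E\sum_{V\in\mathcal F}f(P_1^{-1}V)^2-\sum_{V\in\mathcal F}f(V)^2\le0.$$

Thus every $P^{-1}$ maps the finite set $\{V:\ f(V)=f(V_0)\}$ injectively into itself. Each $P\in\mathcal P$ therefore permutes this set, and $V_0\subset U$ has a finite orbit. This is a contradiction. ∎
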